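# On Deletion-Proof Estimators: A Cubic Minimax Rate for Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator is deletion-proof if the agent on whose behalf it acts never gains from "deleting cookies", that is, from reporting some binary covariates as 0 when they are 1. Eliaz and Spiegler (2022) showed that penalized regression can fail this requirement. We determine the cost of meeting it in their model, which has $K$ covariates, a uniform sample of size $n$, normal noise and quadratic loss. The noise variance $\sigma^2$ is known, and we allow nonlinear and randomized estimators. When at most $s$ covariates matter, both in truth and under the agent's prior, the minimax mean squared error is of order $(\sigma^2/n)\,s^3\log(1+K/s^3)$. Without the requirement it is of order $(\sigma^2/n)\,s\log(eK/s)$. If $s^3/K\to\infty$, OLS is asymptotically minimax among deletion-proof estimators, including the constant. We also give bounds for less sparse priors and, under eigenvalue conditions, for general samples.

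## 1 Introduction

An online platform learns about a user from the cookies on his computer. The user can easily erase these records, although he can hardly forge them. He may want to erase them even when the platform's only aim is to serve him well. A platform that selects variables ignores weak predictors, and a user who expects those predictors to matter can offset their omission by removing a cookie that the platform does use.

Eliaz and Spiegler (2022), henceforth ES, exhibited this effect in a model where a "statistician" runs a penalized regression and then acts on behalf of an "agent". They showed that OLS is incentive-compatible. So is penalized regression when the agent is sure that at most one variable matters, but it is not in general. Their analysis ends with the case in which the agent can only delete cookies.

ES hold the statistician's procedure fixed. We let her choose it, and ask: *how much of the benefit of variable selection can she keep, if no agent with a sparse prior is to gain from deleting cookies?*

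We answer this question up to universal constants. Suppose that at most $s$ of the $K$ covariates matter, both in truth and under the agent's prior. With the uniform sample and normal noise of ES, the minimax mean squared errors have the following orders, in units of $\sigma^2/n$.

| | Average type | Worst-served type |
|---|---|---|
| No incentive constraint (known) | $s\log(eK/s)$ | $s^2\log(1+K/s^2)$ |
| Deletion-proof (this paper) | $s^3\log(1+K/s^3)$ | $s^3\log(1+K/s^3)$ |

Our first main result is the lower bound. It covers every procedure that maps the sample and the report to a random action. It also shows that when $s$ is much larger than $K^{1/3}$, no deletion-proof procedure saves even a fixed percentage of the worst-case error of OLS. Our second main result attains the bound. The statistician runs LASSO and adds noise whose expected variance grows with the relevant cookies that are missing from the report.

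We then relax two assumptions. First, if the truth has a fixed sparsity $s\ge2$ but the agent may believe in up to $t\ge s$ relevant covariates, the minimax error is of order $t+\log K$. Second, we treat general samples under eigenvalue conditions, including samples with fewer observations than covariates, a case that ES left open. With uniformly drawn covariates and $K\ge n$, the minimax deletion-proof error stays bounded away from zero once $s\ge n^{1/3}$.

## 2 Related literature

The model and the cookie interpretation are due to Eliaz and Spiegler (2019, 2022). The closest subsequent work is Caner and Eliaz (2024), who give sufficient conditions for the asymptotic incentive compatibility of LASSO and related estimators. Our requirement is exact at a given sample size, and we optimize over all procedures. We know of no earlier determination of the minimax cost of deterring deletions in this model.

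A second strand concerns agents who can hide evidence but cannot invent it, following Green and Laffont (1986). Krishnaswamy et al. (2021) construct classifiers that deter the withholding of features, and Zhang and Conitzer (2021) study sample complexity under restricted misreporting. There, every agent wants a favorable label. Kaur et al. (2026) study feature selection under costly manipulation. Zhu et al. (2024) and Huang et al. (2026) study regression when the suppliers of the training data are strategic. Our agent supplies no training data and wants only an accurate prediction.

We borrow several tools. Bounding a change of expectation through the second moment of a likelihood ratio is classical; see Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023). Cai and Low (2004) and Collier et al. (2017) use randomly placed weak coefficients to bound the error in estimating a sparse sum. The new step in our lower bound shows that deletion constraints accumulate this error over order $s$ steps and pass it on to typical types. In the upper bound, variance plays the role of a transfer, as in stochastic delegation (Kováč and Mylovanov (2009)). We also multiply nonnegative statistics as in the theory of e-values (Vovk and Wang (2021)), and split a normal observation by adding and subtracting noise (see Rasines and Young (2023)).

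## 3 A Model

An agent privately knows his type $x\in X=\{0,1\}^K$, where $x_k=1$ means that he holds cookie $k$. His loss from an action $a\in\mathbb R$ is $(a-f(x))^2$, where $f$ is an unknown affine function. Put $w_0(x)=1$ and $w_k(x)=2x_k-1$, and write

$$f_\theta(x)=\sum_{k=0}^K\theta_kw_k(x).$$

Let $\Theta_s$ be the set of vectors $\theta$ for which at most $s$ of $\theta_1,\dots,\theta_K$ are nonzero.

The statistician privately observes $y^i=f_\theta(x^i)+\varepsilon^i$ for $i=1,\dots,n$, with independent $N(0,\sigma^2)$ errors. The points $x^i$ and the variance $\sigma^2$ are commonly known. Except in Section 4.6, the sample is *uniform*, as in ES: every element of $X$ appears equally often.

The agent submits a report $r\in X$ with $r\le x$ coordinatewise. A *rule* assigns to each report an action $a(r)$, which may be any measurable function of the sample and of an independent random device.

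### 3.1 Normalizing the Sample

We measure actions in units of $\sigma/\sqrt n$, which amounts to setting $\sigma^2=n$. To recover the original units, multiply all losses by $\sigma^2/n$. In a uniform sample, the OLS coefficients

$$Z_k=\frac1n\sum_{i=1}^n w_k(x^i)y^i,\qquad k=0,\dots,K,$$

are sufficient and independent, with $Z_k\sim N(\theta_k,1)$.

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

### 3.2 Deletion-Proofness

Let $\ell_\theta(r,x)=\mathbb E_\theta(a(r)-f_\theta(x))^2$ be the expected loss of type $x$ from the report $r$. Write $\ell_\theta(x)=\ell_\theta(x,x)$.

**Definition 1** *A rule is **deletion-proof on** $\Theta_t$ if $\ell_\theta(x)\le\ell_\theta(r,x)$ for every $\theta\in\Theta_t$ and all $r\le x$.*

Equivalently, keeping all cookies is optimal at every prior supported on $\Theta_t$.

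**Definition 2** *The **risk** of a rule on $\Theta_s$ is*

$$\sup_{\theta\in\Theta_s}\ 2^{-K}\sum_{x\in X}\ell_\theta(x).$$

*For $1\le s\le t\le K$, let $R(s,t)$ be the infimum of this risk over rules that are deletion-proof on $\Theta_t$. Write $R(s)=R(s,s)$.*

The function $R(s,t)$ is nondecreasing in both arguments.

*Discussion: What does $R$ measure?*

It measures the cost of obtaining intact records when, as in ES, the agent communicates only through his cookies. It does not measure the welfare loss from manipulation, since an agent with correct beliefs who deletes a cookie helps himself. Deletion-proofness is weaker than incentive compatibility, so our lower bounds apply to incentive-compatible rules too. Our upper bounds rely on the agent's inability to forge cookies.

## 4 Analysis

### 4.1 Preliminary Observations

Let $B_\theta(r)=\mathbb E_\theta a(r)-f_\theta(r)$ be the bias at the report $r$.

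**Lemma 1** *Suppose the rule is deletion-proof on $\Theta_t$. Let $\theta\in\Theta_t$, $r\le x$ and $\ell_\theta(r)<\infty$, and put $d=f_\theta(r)-f_\theta(x)$. Then*

$$\ell_\theta(x)\ \le\ \ell_\theta(r)+2dB_\theta(r)+d^2\ \le\ \left(\sqrt{\ell_\theta(r)}+|d|\right)^2.$$

**Proof.** The middle expression equals $\ell_\theta(r,x)$, and $B_\theta(r)^2\le\ell_\theta(r)$. ■

In particular, a type is served at least as well as any type below him with the same ideal action.

### 4.2 Two Benchmarks

*Benchmark I: OLS*

The rule $a(r)=f_Z(r)$ has $\ell_\theta(r,x)=K+1+(f_\theta(r)-f_\theta(x))^2$. It is therefore deletion-proof, in line with Proposition 1 of ES, and $R(s,t)\le K+1$.

*Benchmark II: No incentive constraint*

The unconstrained minimax risk on $\Theta_s$ is of order $s\log(eK/s)$; see Rigollet and Hütter (2023, Corollary 4.15). For a single given type, the minimax loss is of order $s^2\log(1+K/s^2)$ (Collier et al. (2017, Theorem 1)). Thus variable selection improves on the order of the OLS risk whenever $s=o(K)$.

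### 4.3 The Cost of Deletion-Proofness

**Proposition 1**

*(i) For all $1\le s\le K$, we have $R(s)\ge c\,s^3\log(1+K/s^3)$.*

*(ii) Along any sequence with $s\le K$ and $s^3/K\to\infty$, we have $R(s)/K\to1$.*

The intuition is as follows. Let half of the relevant covariates be weak, with coefficients $\pm\lambda$ at unknown locations. Together they can move an agent's ideal action by an amount $D$ of order $s\lambda$, which a rule with small variance cannot track. The agent would like to correct this error by deleting a strong cookie whose effect is about $D$. To deter him, the rule must raise the loss by about $D^2$ when that cookie is missing. The type who truly lacks the cookie faces the same temptation with the next one. After order $s$ steps, the loss is of order $sD^2$, that is, $s^3\lambda^2$.

The statistician has two possible escapes. She could bias her actions so that deletion always moves them the wrong way. We prevent this by using strong cookies of both signs. She could also try to confine the large losses to rare types. We prevent this with additional covariates that let each of those types imitate a typical type with almost the same ideal action.

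### 4.4 A Rule That Attains the Bound

Suppose $s^3\le K$ and $s\le t\le K$. Set

$$\lambda^2=2\log(1+K/s^3),\qquad A=1296s^2\lambda^2+18st.$$

In a uniform sample, the LASSO coefficients with threshold $\lambda$ are $b_0=Z_0$ and $b_k=\operatorname{sign}(Z_k)(|Z_k|-\lambda)_+$ for $k\ge1$. Draw independent standard normal variables $\xi_1,\dots,\xi_K$ and an independent fair sign $\eta$. Let $\phi(z)=1-\sqrt2\,e^{-z^2/4}$, and define

$$W(r)=9sA\prod_{k=1}^K\left(1+\frac{\phi(Z_k+\xi_k)}{s}\right)\prod_{k:\,r_k=0}\left(1+\frac{\phi(Z_k-\xi_k)}{s}\right)+\frac{11s^3}{K}\,\bigl|\{k:r_k=0\}\bigr|.$$

This is positive because $\phi>-1$. The rule is

$$a(r)=f_b(r)+\eta\sqrt{W(r)}.\tag{1}$$

**Proposition 2** *Let $s^3\le K$ and $s\le t\le K$. Rule (1) is deletion-proof on $\Theta_t$. For every $\theta\in\Theta_s$ and every type $x$,*

$$\ell_\theta(x)\le C\left[s^3\log(1+K/s^3)+s^2t\right].$$

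Each factor in the two products has mean exactly one when its covariate is irrelevant, and a larger mean otherwise. The second product therefore charges the agent for missing relevant cookies, although the statistician does not know which they are. The first product raises the charge in those states where LASSO may have a large bias.

Take $t=s$ when $s^3\le K$. When $s^3>K$, use OLS and note that $s^3\log(1+K/s^3)\ge K\log2$. Together with Proposition 1, this gives the rate.

**Corollary 1** *For all $1\le s\le K$,*

$$R(s)\asymp s^3\log(1+K/s^3).$$

*The same holds if the average over types in Definition 2 is replaced by the maximum. In particular, $R(s)/K\to0$ if and only if $s^3/K\to0$.*

*Comment: Bounded noise*

The noise in (1) can be very large with small probability. Proposition 4(i) below, applied to a uniform sample, gives a rule with bounded added noise and risk at most $Cs^3\log(K+1)$. This has the optimal order when $s\le K^{1/3-\epsilon}$ for a fixed $\epsilon>0$.

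### 4.5 Less Sparse Priors

The agent need not share the statistician's conviction that few covariates matter. Deterring him is then costly even if the statistician is right.

**Proposition 3** *For all $2\le s\le t\le K$, we have $R(s,t)\ge ct$. Consequently, for fixed $s\ge2$, the risk $R(s,t)$ is of order $t+\log K$, with constants that depend only on $s$.*

The case $t=K$ is that of unrestricted priors, for which Proposition 2 of ES shows that penalized regression with variable selection is not incentive-compatible. Proposition 3 shows that every rule that is deletion-proof at all priors has risk of the same order as OLS. This is so even when only two covariates matter.

### 4.6 General Samples

Now let $x^1,\dots,x^n$ be arbitrary, possibly with $n<K$. Definitions 1 and 2 and the normalization $\sigma^2=n$ are unchanged. Let $\Sigma=\frac1n\sum_iw(x^i)w(x^i)^\top$.

**Proposition 4**

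*(i) Suppose $z^\top\Sigma z\ge\kappa\|z\|_2^2$ for all $z\in\Theta_{2s}$, where $\kappa>0$. Then some rule is deletion-proof on $\Theta_s$ and satisfies $\ell_\theta(x)\le C\kappa^{-2}s^3\log(K+1)$ for all $\theta\in\Theta_s$ and all $x$.*

*(ii) Suppose that for some set of $K'\ge s$ covariates, the corresponding principal submatrix of $\Sigma$ has largest eigenvalue at most $\kappa'$. Then every rule that is deletion-proof on $\Theta_s$ has risk at least $(c/\kappa')\,s^3\log(1+K'/s^3)$ on $\Theta_s$.*

**Corollary 2** *Let the points $x^i$ be drawn independently and uniformly from $X$ and then made public. Let $K\ge n$ and $n\to\infty$. With probability tending to one, the minimax risk on $\Theta_s$ among rules that are deletion-proof on $\Theta_s$ is, in the original units:*

*(i) at least $c\sigma^2$, if $n^{1/3}\le s\le K$;*

*(ii) of order $\sigma^2s^3(\log K)/n$, if $s\le n^{1/3-\epsilon}$ and $K\le n^\alpha$ for fixed $\epsilon,\alpha>0$, with constants that depend on $\epsilon$ and $\alpha$.*

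## 5 Conclusion

When the agent's prior is sparse, variable selection can be reconciled exactly with an incentive to keep cookies. In the uniform normal model, the reconciliation changes the dependence of the error on sparsity from linear to cubic. The range in which selection improves on the order of the OLS risk shrinks from $s=o(K)$ to $s=o(K^{1/3})$.

Two questions remain. We have not determined the order of $R(s,t)$ in general when $s$ grows and $t$ is much larger than $s$. Our constructions also use the noise variance, and we do not know the cost of exact deletion-proofness when it must be estimated.

## Appendix: Proofs

The lower bounds use two constructions. All parameter vectors in them have zero intercept.

**Weak covariates**

Fix $\lambda>0$ and integers $q,m\ge1$ with $qm\le K$. Let $H$ be a set of $qm$ covariates, divided into $q$ blocks of size $m$, and let $V$ be the set of remaining covariates. Write a type as $(v,u)\in\{0,1\}^V\times\{0,1\}^H$.

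Draw $u$ uniformly. Independently of $u$ and across blocks, pick one uniform covariate and one independent fair sign in each block. Let $\gamma$ equal $\lambda$ times the sign at each picked covariate, and zero elsewhere. Obtain $\tilde u\ge u$ by setting to 1 every coordinate with $\gamma_k>0$. For every $v$,

$$f_\gamma(v,\tilde u)-f_\gamma(v,u)=2\lambda J,\quad J\sim\mathrm{Bin}(q,\tfrac14),\qquad\text{and hence}\qquad \mathbb Ef_\gamma(v,\tilde u)=\frac{q\lambda}{2}.\tag{2}$$

Given a vector $\theta^\circ$ supported on $V$, put $\theta^\pm=\theta^\circ\pm\gamma$. Define $\psi,\chi>0$ by

$$\psi=\exp\left(\frac qm\bigl(e^{\lambda^2}-1\bigr)\right),\qquad \chi^2=\frac qm\left(1+\frac1{2m}\right)\psi\,\sinh(\lambda^2).$$

**Lemma 2** *Let $v$ be random and independent of $(u,\gamma)$. Suppose $\ell^\circ=\mathbb E\,\ell_{\theta^\circ}(v,\tilde u)$ is finite, and put $B^\pm=\mathbb E\,B_{\theta^\pm}(v,\tilde u)$. Then*

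$$B^--B^+\ge q\lambda-\chi\sqrt{\ell^\circ},\qquad \left|B^++\frac{q\lambda}2\right|\le\sqrt{\psi\,\ell^\circ}.$$

**Proof.** Consider one block and a vector $z\in\{0,1\}^m$ with $|z|$ ones. The probability that $\tilde u$ equals $z$ on the block and covariate $k$ is picked with a positive sign is $2^{-m}z_k/m$. With a negative sign it is $2^{-m}/(2m)$. Thus $z$ has probability $2^{-m}Y/m$, where $Y=|z|+m/2$.

Conditional on $\tilde u$, the picks in different blocks remain independent. The conditional likelihood ratio of the sample under $\theta^\pm$, relative to $\theta^\circ$, is therefore $\Lambda^\pm=\prod_{l=1}^q\Lambda_l^\pm$, where for block $l$

$$\Lambda_l^\pm=\frac1Y\sum_k\left(z_kE_k^\pm+\tfrac12E_k^\mp\right),\qquad E_k^\pm=e^{\pm\lambda Z_k-\lambda^2/2}.$$

Write $\mathbb E_\circ$ for expectation when the sample is generated by $\theta^\circ$, independently of $(v,\tilde u)$. The pairs $(E_k^+,E_k^-)$ are then independent. Their entries have mean 1, variance $\alpha=e^{\lambda^2}-1$ and covariance $-\alpha'=e^{-\lambda^2}-1$. Hence

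$$S_l:=\mathbb E_\circ[(\Lambda_l^\pm)^2\mid\tilde u]=1+\frac{(|z|+m/4)\alpha-|z|\alpha'}{Y^2}\le1+\frac\alpha Y,$$

$$S_l':=\mathbb E_\circ[\Lambda_l^+\Lambda_l^-\mid\tilde u]=1+\frac{|z|\alpha-(|z|+m/4)\alpha'}{Y^2}.$$

In particular, $0\le S_l'\le S_l$ and $S_l-S_l'=m\sinh(\lambda^2)/(2Y^2)$.

The distribution of $z$ gives $\mathbb E[1/Y]=1/m$ and $\mathbb E[1/Y^2]=m^{-1}\mathbb E_{\rm unif}[1/Y]$. For uniform $z$, the variable $Y$ has mean $m$ and variance $m/4$, and $Y\ge m/2$. The identity

$$\frac1Y=\frac1m-\frac{Y-m}{m^2}+\frac{(Y-m)^2}{m^2Y}$$

then gives $\mathbb E[1/Y^2]\le m^{-2}(1+\frac1{2m})$. By independence across blocks, $\mathbb E_\circ(\Lambda^\pm)^2\le(1+\alpha/m)^q\le\psi$, and

$$\mathbb E_\circ(\Lambda^+-\Lambda^-)^2=2\,\mathbb E\Bigl[\prod_lS_l-\prod_lS_l'\Bigr]\le2\sum_l\mathbb E[S_l-S_l']\prod_{l'\ne l}\mathbb ES_{l'}\le\chi^2.$$

Finally, let $\Delta=a(v,\tilde u)-f_{\theta^\circ}(v,\tilde u)$, so that $\mathbb E_\circ\Delta^2=\ell^\circ$. By (2), $B^\pm=\mathbb E_\circ[\Delta\Lambda^\pm]\mp q\lambda/2$. Both claims follow from the Cauchy–Schwarz inequality. ■

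**Strong covariates**

**Lemma 3** *There are numbers $p=p(s)\to1$ such that the following holds for all sufficiently large $s$. Let $T=\lfloor s/32\rfloor$, $|V|\ge s/2$ and $h>0$. There exist a vector $\theta^\circ$, supported on at most $s/2$ covariates in $V$, and random vectors $v_{ij},\underline v_{ij}\in\{0,1\}^V$ for $0\le i,j\le T$, such that:*

*(a) $v_{ij}$ is nondecreasing in $i$ and in $j$, and $f_{\theta^\circ}(v_{ij})=f_{\theta^\circ}(v_{00})+(i-j)h$;*

*(b) $\underline v_{ij}\le v_{ij}$ and $f_{\theta^\circ}(\underline v_{ij})=f_{\theta^\circ}(v_{ij})$;*

*(c) $\underline v_{ij}$ takes each value with probability at most $2^{-|V|}/p$.*

**Proof.** Let $L=\lfloor\log_2T\rfloor+1$ and $\nu=\lfloor s/(8L)\rfloor$. Choose disjoint subsets of $V$: two large groups $P,Q$ of size $4T$, and small groups $P_l,Q_l$ of size $\nu$ for $0\le l<L$. Their total size is at most $s/2$. Let $\theta^\circ$ equal $h/2$ on $P$, $-h/2$ on $Q$, $2^lh/2$ on $P_l$, and $-2^lh/2$ on $Q_l$. Adding cookie $k$ changes $f_{\theta^\circ}$ by $2\theta^\circ_k$.

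By de Bruijn et al. (1951), $\{0,1\}^\nu$ can be partitioned into $\binom{\nu}{\lfloor\nu/2\rfloor}\le2^\nu/\sqrt\nu$ increasing chains whose consecutive elements differ in one coordinate. Fix such a partition. *Stepping down* along a chain deletes one cookie, and is injective on the vectors that are not at the bottom of their chain.

Let $\Omega$ consist of those $v\in\{0,1\}^V$ that have at least $T$ zeros in each large group and are not at the bottom of a chain in any small group. By Chebyshev's inequality and a union bound,

$$2^{-|V|}|\Omega|\ \ge\ p:=1-\frac2T-\frac{2L}{\sqrt\nu}\ \longrightarrow\ 1.$$

Draw $v$ uniformly from $\Omega$. Obtain $v_{ij}$ by changing the first $i$ zeros in $P$ and the first $j$ zeros in $Q$ to ones. This gives (a).

Next, expand $|i-j|$ in binary. Starting from $v$, for each power $2^l$ in the expansion, step down in $Q_l$ if $i>j$ and in $P_l$ if $i<j$. Call the result $\underline v_{ij}$. These deletions change $f_{\theta^\circ}$ by $(i-j)h$, and $\underline v_{ij}\le v\le v_{ij}$. This gives (b). For fixed $i,j$, the map $v\mapsto\underline v_{ij}$ is injective, which gives (c). ■

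**Proof of Proposition 1**

Consider a rule that is deletion-proof on $\Theta_s$ and has finite risk $R$ on $\Theta_s$.

*Step 1: An inequality for large $s$.* Let $s\ge s_0$, where the universal constant $s_0$ is large enough that Lemma 3 applies, $T\ge64$ and $p\ge1/2$. Set

$$q=\lfloor s/2\rfloor,\qquad m=\left\lfloor\frac{K-\lceil s/2\rceil}{q}\right\rfloor\ge1.$$

Then $|V|\ge s/2$. Fix $\lambda>0$, and put

$$\bar\ell=\left(\sqrt{R/p}+2q\lambda\right)^2,\qquad h=\sqrt{\bar\ell/T}.$$

Take $\theta^\circ$ and the random vectors of Lemma 3, independently of $(u,\gamma)$. The vectors $\theta^\circ$, $\theta^+$ and $\theta^-$ all belong to $\Theta_s$. Define

$$\ell_{ij}^\pm=\mathbb E\,\ell_{\theta^\pm}(v_{ij},\tilde u),\qquad B_{ij}^\pm=\mathbb E\,B_{\theta^\pm}(v_{ij},\tilde u).$$

The type $(\underline v_{ij},u)$ is independent of $\gamma$, and its distribution is at most $1/p$ times the uniform one. Its expected loss is therefore at most $R/p$ under each of $\theta^\circ,\theta^+,\theta^-$. It lies below $(v_{ij},\tilde u)$. The ideal actions of the two types coincide under $\theta^\circ$, and by (2) they differ by at most $2q\lambda$ under $\theta^\pm$. Lemma 1 and Minkowski's inequality give

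$$\mathbb E\,\ell_{\theta^\circ}(v_{ij},\tilde u)\le R/p,\qquad 0\le\ell_{ij}^\pm\le\bar\ell.\tag{3}$$

Now apply Lemma 1 to the report $(v_{ij},\tilde u)$ twice: under $\theta^+$ with the type $(v_{i,j+1},\tilde u)$, and under $\theta^-$ with the type $(v_{i+1,j},\tilde u)$. The values of $d$ are $h$ and $-h$, respectively. Taking expectations,

$$\ell_{i,j+1}^+\le\ell_{ij}^++2hB_{ij}^++h^2,\qquad \ell_{i+1,j}^-\le\ell_{ij}^--2hB_{ij}^-+h^2.$$

Sum both inequalities over $0\le i,j<T$. The losses telescope, so (3) yields

$$\frac1{T^2}\sum_{0\le i,j<T}\left(B_{ij}^--B_{ij}^+\right)\le\frac{\bar\ell}{Th}+h=\frac2{\sqrt T}\left(\sqrt{R/p}+2q\lambda\right).$$

By Lemma 2 and (3), every summand is at least $q\lambda-\chi\sqrt{R/p}$. Therefore, for every $\lambda>0$,

$$\sqrt{R/p}\ \ge\ \frac{q\lambda\,(1-4/\sqrt T)}{\chi+2/\sqrt T}.\tag{4}$$

*Step 2: Part (i) for $s\ge s_0$.* Let $\delta=m/(qT)$. Since $qm\ge K/6$ and $q^2T\le s^3/128$, we have $\delta\ge K/s^3$. Choose $\lambda^2=\log(1+\delta)$. Then $\psi=e^{1/T}$ and $\sinh(\lambda^2)\le\delta$, so $\chi^2\le4/T$. By (4),

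$$R\ge\frac{Tq^2\lambda^2}{128}\ge c\,s^3\log(1+K/s^3).$$

*Step 3: Part (i) for $s<s_0$.* Apply Lemma 2 with $q=1$, $m=K$, $V=\varnothing$, $\theta^\circ=0$ and $\lambda^2=\log(1+K)$. Then $\chi\le3$, and $\ell^\circ\le R$ by Lemma 1. Given $\gamma$, the distribution of $\tilde u$ is at most twice the uniform one, so $|B^\pm|\le\sqrt{2R}$. Hence $\lambda\le6\sqrt R$, and

$$R(s)\ge\frac{\log(1+K)}{36}.\tag{5}$$

This argument is valid for every $s\ge1$. It proves (i) for $s<s_0$, because then $s^3\log(1+K/s^3)\le s_0^3\log(1+K)$.

*Step 4: Part (ii).* The hypothesis implies $K\to\infty$. By monotonicity, we may replace $s$ by $\min\{s,\lfloor\sqrt K\rfloor\}$. Then $T\to\infty$, $m\to\infty$, $p\to1$, $qm/K\to1$ and $\delta\to0$.

Let $\omega=\min\{\delta^{-1/2},T^{1/2}\}\to\infty$, and choose $\lambda^2=\omega\delta$. Then $\lambda\to0$ and $q\lambda^2/m=\omega/T\to0$. It follows that $\chi^2=(1+o(1))\,q\lambda^2/m$ and $\chi\sqrt T\to\infty$. By (4),

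$$R\ge(1-o(1))\,\frac{q^2\lambda^2}{\chi^2}=(1-o(1))\,qm=(1-o(1))K.$$

OLS supplies the matching upper bound. ■

**Proof of Proposition 2**

*Step 1: The LASSO coefficients.* Write $\mu(\theta_k)=\mathbb E_\theta b_k$. The difference $Z_k-b_k$ is an odd, 1-Lipschitz function of $Z_k$, bounded by $\lambda$. Hence

$$|\mu(\theta_k)-\theta_k|\le\min\{|\theta_k|,\lambda\}.$$

Also, $\mu(0)=0$ and $\mu'(\theta_k)=\Pr_\theta(|Z_k|>\lambda)$. At $\theta_k=0$ this probability is at most $e^{-\lambda^2/2}$. By a change of measure and Cauchy–Schwarz, it is at most $\rho:=e^{1/2-\lambda^2/4}$ whenever $|\theta_k|\le1$. Thus

$$|\mu(\theta_k)|\le\rho|\theta_k|\quad\text{if }|\theta_k|\le1,\qquad\text{and}\qquad4\rho^2\le11s^3/K.\tag{6}$$

*Step 2: The added variance.* The $2K$ variables $Z_k\pm\xi_k$ are independent, with distributions $N(\theta_k,2)$. A normal integral gives

$$g_k:=\mathbb E_\theta\,\phi(Z_k\pm\xi_k)=1-e^{-\theta_k^2/8}\ge\tfrac19\min\{1,\theta_k^2\}.$$

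Let $G=\sum_{k\ge1}g_k$ and $\Pi=\prod_{k\ge1}(1+g_k/s)$. Since $\Pi\ge1+G/s$ and $\Pi\ge e^{G/(2s)}$, we have $G\le s\Pi$ and $G^2\le8s^2\Pi$.

Fix $\theta\in\Theta_t$, and put $D=\sum_{k\ge1}\min\{|\theta_k|,\lambda\}$. By Cauchy–Schwarz, the coordinates with $|\theta_k|\le1$ contribute at most $\sqrt{9tG}$ to $D$. There are at most $9G$ other coordinates. Hence

$$D^2\le18tG+162\lambda^2G^2\le A\Pi.$$

Suppose $r$ is obtained from $x$ by deleting the set $M$. By independence, the first term of $W(r)$ has mean $9sA\Pi\prod_{k:r_k=0}(1+g_k/s)$. Therefore

$$\mathbb E_\theta[W(r)-W(x)]\ge9A\Pi\sum_{k\in M}g_k+\frac{11s^3}K|M|\ge\sum_{k\in M}\left(D^2\min\{1,\theta_k^2\}+4\rho^2\right).\tag{7}$$

*Step 3: Incentives.* Because $\eta$ is an independent fair sign,

$$\ell_\theta(r,x)=\mathbb E_\theta(f_b(r)-f_\theta(x))^2+\mathbb E_\theta W(r).$$

The variance of $f_b(r)$ is $\sum_{k\ge0}\operatorname{Var}b_k$, which does not depend on $r$. The truthful bias $B=B_\theta(x)$ satisfies $|B|\le D$. Deleting $M$ thus reduces the first term of the loss by

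$$B^2-\Bigl(B-2\sum_{k\in M}\mu(\theta_k)\Bigr)^2\le\min\Bigl\{D^2,\ 4D\sum_{k\in M}|\mu(\theta_k)|\Bigr\}.$$

If some $k\in M$ has $|\theta_k|>1$, the right side of (7) is at least $D^2$. Otherwise, (6) gives $4D|\mu(\theta_k)|\le D^2\theta_k^2+4\rho^2$ for every $k\in M$. In both cases the deletion is unprofitable.

*Step 4: Accuracy.* Let $\theta\in\Theta_s$. Then $B^2\le s^2\lambda^2$. Each product in $W(x)$ has mean at most $(1+1/s)^s\le e$. Every $b_k$ has variance at most 1, being a 1-Lipschitz function of $Z_k$. If $k\ge1$ and $\theta_k=0$, then

$$\mathbb E_\theta b_k^2\le\int_0^\infty2z\,e^{-(\lambda+z)^2/2}\,dz\le2e^{-\lambda^2/2}\le2s^3/K.$$

Consequently,

$$\ell_\theta(x)\le s^2\lambda^2+1+s+2s^3+9e^2sA+11s^3.$$

Since $\lambda^2\ge2\log2$, this is at most $C(s^3\lambda^2+s^2t)$. ■

**Proof of Proposition 3**

By monotonicity, take $s=2$. Consider a rule that is deletion-proof on $\Theta_t$ and has finite risk $R$ on $\Theta_2$. Use the weak covariates with $q=t-1$, $m=1$, $\lambda^2=1/(2q)$ and $1\in V$. Let the only nonzero coordinate of $\theta^\circ$ be $\theta_1^\circ=-q\lambda/4$. Then $\theta^+\in\Theta_t$.

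The risk bound does not apply directly to $\theta^+$, so we compare $\theta^+$ with a mixture of sparse vectors. Averaged over $\gamma$, the likelihood ratio of the sample under $\theta^+$ relative to $\theta^\circ$ is

$$\prod_{k\in H}e^{-\lambda^2/2}\cosh(\lambda Z_k)\le\exp\Bigl(\frac1q\sum_{k\in H}\frac{Z_k^2}4\Bigr)\le\frac1q\sum_{k\in H}e^{Z_k^2/4}.$$

The last expression is $\sqrt2$ times the averaged likelihood ratio of a random vector $\theta'\in\Theta_2$. This vector is obtained from $\theta^\circ$ by giving one uniformly chosen covariate in $H$ a standard normal coefficient. For each fixed type $x$, it follows that

$$\mathbb E\,\mathbb E_{\theta^+}(a(x)-f_{\theta^\circ}(x))^2\le\sqrt2\,\mathbb E\,\mathbb E_{\theta'}(a(x)-f_{\theta^\circ}(x))^2\le2\sqrt2\left(\mathbb E\,\ell_{\theta'}(x)+1\right).$$

Since $\mathbb Ef_\gamma(x)^2=1/2$, we obtain $\mathbb E\,\ell_{\theta^+}(x)\le6\,\mathbb E\,\ell_{\theta'}(x)+7$.

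Independently of $(u,\gamma)$, draw $v$ uniformly subject to $v_1=1$. Let $\underline v$ be $v$ with cookie 1 deleted. The types $(v,u)$ and $(\underline v,u)$ are independent of $\gamma$, and each has a distribution at most twice the uniform one. Hence $\mathbb E\,\ell_{\theta^+}(\underline v,u)\le12R+7$, and Lemma 1 gives $\ell^\circ\le2R$.

By (2),

$$f_{\theta^+}(\underline v,u)-f_{\theta^+}(v,\tilde u)=\frac{q\lambda}2-2\lambda J,$$

which has second moment $3/8$. Lemma 1 and Minkowski's inequality now give

$$|B^+|\le\left(\mathbb E\,\ell_{\theta^+}(v,\tilde u)\right)^{1/2}\le\sqrt{12R+7}+1.$$

Since $\psi\le e$, the second claim of Lemma 2 implies

$$\sqrt{q/8}=\frac{q\lambda}2\le\sqrt{2eR}+\sqrt{12R+7}+1.$$

By (5), $R$ is bounded below by a positive universal constant. The right side is therefore at most $C\sqrt R$, and so $R\ge ct$.

For fixed $s\ge2$, combining this with (5) gives a lower bound of order $t+\log K$. The upper bound follows from Proposition 2 if $K\ge s^3$, and from OLS otherwise. ■

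**Proof of Proposition 4**

(i) Let $b$ minimize the residual sum of squares over $\Theta_s$, with ties between supports broken in a fixed order. Put $z=b-\theta\in\Theta_{2s}$ and $\zeta=\|\frac1n\sum_i\varepsilon^iw(x^i)\|_\infty$. Comparing the residuals at $b$ and at $\theta$ gives

$$\frac{\kappa\|z\|_1^2}{2s+1}\le z^\top\Sigma z\le2\zeta\|z\|_1.$$

Thus $(f_b(x)-f_\theta(x))^2\le A'\zeta^2$ for every $x$, where $A'=36s^2/\kappa^2$.

The variable $\zeta$ is the largest absolute value of $K+1$ standard normal variables. With $\tau=4\log(K+1)$, a union bound gives

$$\mathbb E(\zeta^2-\tau)_+\le(K+1)\int_\tau^\infty e^{-y/2}\,dy=\frac2{K+1}=:\tau'.$$

Use the rule $a(r)=f_b(r)+\eta\sqrt{W'(r)}$, where

$$W'(r)=A'\sum_{k:\,r_k=0}\left(\tau\,\mathbf 1_{b_k\ne0}+\tau'\right).$$

Fix the sample and a nonempty set $M$ of deleted cookies. If $b$ vanishes on $M$, the fitted value is unchanged and $W'$ rises by at least $A'\tau'$. Otherwise, the squared error of the fitted value falls by at most $A'\zeta^2$, while $W'$ rises by at least $A'(\tau+\tau')$. In both cases the agent gains at most $A'(\zeta^2-\tau)_+-A'\tau'$, which has nonpositive expectation. The rule is therefore deletion-proof on $\Theta_s$. Its loss is at most $A'(\tau+\tau'+s\tau+2)$, which gives the stated bound. □

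(ii) Let $U$ be the $n\times K'$ matrix with entries $w_k(x^i)$ for the given covariates. By assumption, $nI-UU^\top/\kappa'$ is positive semidefinite. Take a rule that is deletion-proof on $\Theta_s$ and has risk $R$. We turn it into a rule for the uniform model with $K'$ covariates and zero intercept, where the statistician observes $Z\sim N(\vartheta,I_{K'})$.

Add independent normal noise with covariance $nI-UU^\top/\kappa'$ to $UZ/\sqrt{\kappa'}$. The result is distributed as the general sample whose coefficients are $\vartheta/\sqrt{\kappa'}$ on the given covariates and zero elsewhere. Complete the report with independent fair bits on the other covariates. Apply the original rule and multiply its action by $\sqrt{\kappa'}$.

Averaging the deletion constraints over the added bits shows that the new rule is deletion-proof at every $s$-sparse $\vartheta$. Its risk over these vectors is at most $\kappa'R$. The proof of Proposition 1 uses only zero intercepts, so $\kappa'R\ge c\,s^3\log(1+K'/s^3)$. ■

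**Proof of Corollary 2**

An $n\times n$ matrix of independent fair signs has operator norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$ (Vershynin (2018, Theorem 4.4.5)). On this event, Proposition 4(ii) applies with $K'=n$ and a universal $\kappa'$. In the original units, the minimax risk for $s\le n$ is thus at least

$$c\,\frac{\sigma^2}{n}\,s^3\log(1+n/s^3).$$

Taking $s=\lceil n^{1/3}\rceil$ and using monotonicity in $s$ proves (i). Under the conditions of (ii), $\log(1+n/s^3)\ge(3\epsilon/\alpha)\log K$, which gives the lower bound there.

For the upper bound in (ii), each off-diagonal entry of $\Sigma$ is an average of $n$ independent fair signs. By Hoeffding's inequality, with probability tending to one all these entries are at most $3\sqrt{\log(K+1)/n}$ in absolute value. For $z\in\Theta_{2s}$ and large $n$,

$$z^\top\Sigma z\ge\left(1-3(2s+1)\sqrt{\log(K+1)/n}\right)\|z\|_2^2\ge\tfrac12\|z\|_2^2.$$

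Proposition 4(i) then applies with $\kappa=1/2$. ■
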